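# A SHORT PROOF OF STRONG CONVERGENCE OF THE MODIFIED ISHIKAWA ITERATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short, self-contained proof of the strong convergence theorem of Shang, Qin and Su for a modified Ishikawa iteration of a nonexpansive mapping with a fixed point in a real Hilbert space. One inequality for the mapping reduces the theorem to a linear recursion. We need no preliminary bound on the iterates, no asymptotic regularity and no subsequence of the iterates. The control conditions used are $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n(1-\beta_n)\gamma_n)$, which are weaker than the original ones. The iterates must remain in the domain, as the original statement tacitly assumes, or be projected back onto it.

*Mathematics subject classification:* 47H09, 47H10, 47J25.

*Key words and phrases:* Nonexpansive mapping, Ishikawa iteration, variational inequality, penalty inequality.

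## 1. Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $T:C\to C$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$, and its fixed point set $F(T)$ is nonempty. We also fix a contraction $f:C\to C$ with constant $\alpha\in(0,1)$, a bounded linear operator $A$ on $H$, and numbers $\bar\gamma,\gamma$ such that

$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2\quad(x\in H),\qquad 0<\gamma<\bar\gamma/\alpha. \tag{1.1}$$

We seek the point $q\in F(T)$ satisfying

$$\langle\gamma f(q)-Aq,\;p-q\rangle\le0,\qquad p\in F(T). \tag{1.2}$$

Marino and Xu [9] approximated $q$ by a variant of Moudafi's viscosity method [10]. Shang, Qin and Su [13] combined their method with an Ishikawa step [6]. Starting from $x_0\in C$, they set

$$\begin{cases}z_n=\gamma_nx_n+(1-\gamma_n)Tx_n,\\ y_n=\beta_nx_n+(1-\beta_n)Tz_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n.\end{cases} \tag{1.3}$$

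Their main result [13, Theorem 2.1] states that $x_n\to q$ strongly when $A$ is self-adjoint, $\alpha_n,\beta_n\in(0,1)$, $\gamma_n\in[0,1]$, and

- (C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\gamma_n-\beta_n>a$ for some $a\in[0,1)$;
- (C4) $|\gamma_{n+1}-\gamma_n|\to0$.

Two points in that statement need attention. First, (1.3) can leave $C$, so the statement presupposes that it does not. We apply the metric projection $P_C$ in the last line, which changes nothing whenever (1.3) is well defined. Second, the theorem prints (1.2) with $q-p$ in place of $p-q$. This is a misprint: it is (1.2) that is equivalent to the formula $q=P_{F(T)}(\gamma f+(I-A))q$ given there. Remark 2.4 illustrates both points.

The proof in [13] bounds the iterates, obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [14], compares $x_n$ with the convergent implicit path of [9], and ends with Xu's lemma on real sequences [15].

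The shortest earlier arguments known to us for schemes of this kind descend from Maingé [8]; see [1, 2, 5, 12]. They first bound the iterates. They then use a lemma on real sequences, usually proved by distinguishing two cases, to find indices along which the residual tends to zero. Weak compactness and demiclosedness are applied along those indices, and the conclusion is transferred back to the whole sequence. A recent finite-dimensional version is [4, Lemma 3.1 and Theorem 3.3]. We also recall, from work of Y. Yao and coauthors on split problems, a variant that avoids the two cases by placing the squared residual divided by $\alpha_n$ in the error term of Xu's lemma. It still bounds the iterates and extracts a subsequence of them.

The aim of this note is to remove all of these steps except weak compactness and demiclosedness. These are used once, in Lemma 1.1, which does not involve the iteration. Inserting that lemma into the expansion of $\|x_{n+1}-q\|^2$ gives, for each small $\varepsilon>0$ and all large $n$,

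$$\|x_{n+1}-q\|^2\le(1-\mu\alpha_n)\|x_n-q\|^2+3\varepsilon\alpha_n,\qquad \mu=\bar\gamma-\gamma\alpha>0,$$

and convergence follows by iterating. The lemma holds on all of $C$, which is why boundedness of the iterates never has to be proved.

The ingredients have precedents. The demiclosedness computation is classical; see Opial [11]. On bounded sets, Lemma 1.1 expresses the familiar fact that approximate fixed points approximately satisfy the variational inequality, and $\varepsilon$–$\delta$ forms of this fact are used in proof mining [7]. Absorbing a linear term into a penalty is standard in penalization methods [3]. That (C4) is unnecessary is also to be expected from [1, 2]. Our contribution is the global form of the inequality and the direct proof it gives.

We use only the contraction principle, the basic properties of metric projections, the fact that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$, and the identity

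$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{1.4}$$

As is well known, $F(T)$ is closed and convex. Closedness follows from continuity. If $p=tp_1+(1-t)p_2$ with $p_1,p_2\in F(T)$ and $t\in[0,1]$, then (1.4) and $\|Tp-p_i\|\le\|p-p_i\|$ give $\|Tp-p\|^2\le0$.

**LEMMA 1.1.** *Let $q,u\in H$ satisfy $\langle u,p-q\rangle\le0$ for all $p\in F(T)$. For every $\varepsilon>0$ there is $K>0$ such that*

$$\langle u,v-q\rangle\le\varepsilon\,(1+\|v-q\|^2)+K\|v-Tv\|^2\qquad\text{for all }v\in C.$$

*Proof.* Otherwise, for each integer $k\ge1$ there is $v_k\in C$ with

$$\varepsilon\,(1+\|v_k-q\|^2)+k\|v_k-Tv_k\|^2<\langle u,v_k-q\rangle\le\|u\|\,\|v_k-q\|. \tag{1.5}$$

This forces $\|v_k-q\|\le\|u\|/\varepsilon$, and then $v_k-Tv_k\to0$. Pass to a subsequence converging weakly to some $p\in C$. Since $\|v_k-Tp\|\le\|v_k-Tv_k\|+\|v_k-p\|$, we have

$$\|p-Tp\|^2=\lim_k\big(\|v_k-Tp\|^2-\|v_k-p\|^2\big)\le0.$$

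Thus $p\in F(T)$. But (1.5) gives $\langle u,p-q\rangle\ge\varepsilon$, a contradiction. $\square$

**LEMMA 1.2.** *Let $x\in C$, $q\in F(T)$ and $b,g\in[0,1]$. Put $z=gx+(1-g)Tx$ and $y=bx+(1-b)Tz$. Then*

$$\|x-q\|^2-\|y-q\|^2\ge b(1-b)g\,\|y-Ty\|^2.$$

*Proof.* Write $r=\|x-Tz\|$ and $s=\|x-Tx\|$. Since $y$ lies on the segment from $x$ to $Tz$,

$$\|y-Ty\|\le\|y-Tz\|+\|z-y\|\le\|y-Tz\|+\|y-x\|+\|x-z\|=r+(1-g)s.$$

By (1.4) and nonexpansiveness,

$$\|z-q\|^2\le\|x-q\|^2-g(1-g)s^2,$$

$$\|y-q\|^2\le b\|x-q\|^2+(1-b)\|z-q\|^2-b(1-b)r^2.$$

Hence $\|x-q\|^2-\|y-q\|^2\ge b(1-b)\,[\,r^2+g(1-g)s^2\,]$. The bracket equals $g\,(r+(1-g)s)^2+(1-g)(r-gs)^2$, so it is at least $g\|y-Ty\|^2$. $\square$

## 2. Main results

**THEOREM 2.1.** *Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. Let $f:C\to C$ be a contraction with constant $\alpha\in(0,1)$, and let the bounded linear operator $A$ and the number $\gamma$ satisfy (1.1). Suppose that $\alpha_n,\beta_n\in(0,1)$ and $\gamma_n\in[0,1]$ satisfy*

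$$\sum_{n=0}^\infty\alpha_n=\infty,\qquad \alpha_n=o(c_n),\quad\text{where }c_n=\beta_n(1-\beta_n)\gamma_n. \tag{2.1}$$

*Given $x_0\in C$, define $z_n,y_n$ as in (1.3) and put*

$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big).$$

*Then (1.2) has a unique solution $q\in F(T)$, characterized by $q=P_{F(T)}(\gamma f+(I-A))q$, and $x_n\to q$ strongly.*

*Proof.* Put $\mu=\bar\gamma-\gamma\alpha>0$ and $L=\|A\|+\gamma\alpha$. We first recall the standard construction of $q$. The mapping $G=A-\gamma f$ is $L$-Lipschitz on $C$, and $\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2$. For $\rho=\mu/L^2$, expanding the square gives

$$\|(I-\rho G)x-(I-\rho G)y\|^2\le(1-\mu^2/L^2)\|x-y\|^2.$$

So $P_{F(T)}(I-\rho G)$ has a unique fixed point $q\in F(T)$. For every $\rho>0$, in particular for $\rho=1$, the equation $q=P_{F(T)}(q-\rho Gq)$ is equivalent to (1.2). This proves the assertions about $q$.

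Now set

$$u=\gamma f(q)-Aq,\qquad w_n=\gamma f(x_n)-Ay_n,\qquad d_n=\|x_n-q\|,\qquad \Delta_n=d_n^2-\|y_n-q\|^2.$$

Lemma 1.2 gives $\Delta_n\ge c_n\|y_n-Ty_n\|^2$, and in particular $\|y_n-q\|\le d_n$. From

$$w_n=u+\gamma\big(f(x_n)-f(q)\big)-A(y_n-q)$$

we therefore obtain, with $M=\|u\|^2+L^2$,

$$\|w_n\|^2\le(\|u\|+Ld_n)^2\le M(1+d_n^2), \tag{2.2}$$

$$\langle w_n,y_n-q\rangle\le\langle u,y_n-q\rangle+\gamma\alpha d_n^2-\bar\gamma\|y_n-q\|^2=\langle u,y_n-q\rangle-\mu d_n^2+\bar\gamma\Delta_n. \tag{2.3}$$

Fix $\varepsilon\in(0,\mu/3]$ and take $K$ from Lemma 1.1, which applies by (1.2). By (2.1) and $c_n\le1$, there is $N$ such that for all $n\ge N$,

$$c_n>0,\qquad M\alpha_n\le\varepsilon,\qquad 2\alpha_n(\bar\gamma+K/c_n)\le1. \tag{2.4}$$

For such $n$, Lemma 1.1 with $v=y_n$ gives

$$\langle u,y_n-q\rangle\le\varepsilon(1+d_n^2)+(K/c_n)\Delta_n. \tag{2.5}$$

Since $x_{n+1}=P_C(y_n+\alpha_nw_n)$ and $q\in C$, it follows from (2.2)–(2.5) that

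$$\begin{aligned}
d_{n+1}^2&\le\|y_n-q+\alpha_nw_n\|^2\\
&=d_n^2-\Delta_n+2\alpha_n\langle w_n,y_n-q\rangle+\alpha_n^2\|w_n\|^2\\
&\le(1-2\mu\alpha_n)d_n^2+3\varepsilon\alpha_n(1+d_n^2)-\big[1-2\alpha_n(\bar\gamma+K/c_n)\big]\Delta_n\\
&\le(1-\mu\alpha_n)d_n^2+3\varepsilon\alpha_n.
\end{aligned}$$

Equivalently, $d_{n+1}^2-3\varepsilon/\mu\le(1-\mu\alpha_n)(d_n^2-3\varepsilon/\mu)$. Here $1-\mu\alpha_n>0$ by (2.4), so iteration yields

$$d_{n+1}^2\le\frac{3\varepsilon}{\mu}+d_N^2\exp\Big(-\mu\sum_{k=N}^n\alpha_k\Big),\qquad n\ge N.$$

Thus $\limsup d_n^2\le3\varepsilon/\mu$. Letting $\varepsilon\to0$ gives $x_n\to q$. $\square$

The theorem of Shang, Qin and Su is a special case.

**COROLLARY 2.2.** *Let $C,T,f,A,\gamma$ be as in Theorem 2.1, and let $\alpha_n,\beta_n\in(0,1)$ and $\gamma_n\in[0,1]$ satisfy (C1), (C2) and (C3). Then every sequence $\{x_n\}$ in $C$ satisfying (1.3) converges strongly to the point $q=P_{F(T)}(\gamma f+(I-A))q$, which solves (1.2).*

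*Proof.* Condition (C3) gives $\gamma_n>\beta_n$, even when $a=0$. Hence $\liminf c_n>0$ by (C2), and (C1) implies (2.1). The projection $P_C$ has no effect because $x_{n+1}\in C$. $\square$

Neither (C4) nor self-adjointness of $A$ is used, and (C3) may be replaced by $\liminf\gamma_n>0$. The next statement contains Corollaries 2.2 and 2.3 of [13].

**COROLLARY 2.3.** *Let $C,T,f,A,\gamma$ be as in Theorem 2.1, and let $\alpha_n,\beta_n\in(0,1)$ satisfy (C1) and (C2). Every sequence in $C$ with*

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)\big(\beta_nx_n+(1-\beta_n)Tx_n\big)$$

*converges strongly to the solution $q$ of (1.2). If $A=I$ and $\gamma=1$, the recursion stays in $C$ for every $x_0\in C$, and $q=P_{F(T)}f(q)$.*

*Proof.* Take $\gamma_n=1$ in Theorem 2.1. The last assertion follows from the convexity of $C$ and the formula for $q$. $\square$

**REMARK 2.4.** In the following examples $H=\mathbb R$, $A=I$, $\bar\gamma=1$ and $\alpha=1/2$.

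(i) *The scheme (1.3) can leave $C$.* With $C=[1,2]$, $T=I$, $f\equiv1$, $\gamma=1/2$ and $x_0=1$, we get $x_1=1-\alpha_0/2\notin C$.

(ii) *The sign in (1.2) is the correct one.* With $C=\mathbb R$, $T=P_{[1,2]}$, $f\equiv0$ and $\gamma=1$, the limit is $q=1$. At $p=2$ we have $\langle\gamma f(q)-Aq,q-p\rangle=1>0$.

(iii) *In (2.1), $o(c_n)$ cannot be replaced by $O(c_n)$, even under (C1) and (C2).* Take $C=\mathbb R$, $T=-I$, $f\equiv1$, $\gamma=1$, $\beta_n=1/2$ and $\gamma_n=\alpha_n=1/(n+2)$. Then $\alpha_n=4c_n$ and $x_{n+1}=\alpha_n+(1-\alpha_n)^2x_n$. If $x_0\ge1/2$, then $x_n\ge1/2$ for all $n$, whereas $F(T)=\{0\}$.
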